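# A sharp threshold for the number of dense clusters on arbitrarily oriented flats

Claude

*Autonomous unpublished manuscript*

**Abstract** Monte Carlo algorithms for subspace clustering look for axis-parallel clusters that hold a fraction $\alpha$ of the data and keep at most a fraction $\beta$ of their points when one more dimension is constrained. For fixed $\alpha$ and $\beta$, the number of trials is polynomial in the dimension $d$. We ask how many such clusters a data set can have when each lies exactly on a flat (an affine subspace) of arbitrary orientation. For $\alpha>\beta$, a classical argument bounds the number of flats by a constant. We prove that it is $O(d^2)$ for $\alpha=\beta$, which is tight when $1/\alpha$ is an integer. For every fixed $\alpha<\beta$, the maximum is $2^{\Theta(d)}$, even with $O(d)$ points and nearly optimal cluster scores. For fixed $\beta$, the base of the exponential is $\Theta(1/\alpha)$, and a simple sampling algorithm attains this order. The upper bounds concern clusters of width zero. The lower bounds hold at every width.

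**Keywords** Subspace clustering · Projected clustering · Monte Carlo algorithm · List decoding · Radial isotropy

## 1 Introduction

A cluster in high-dimensional data is often tight in only some directions. The DOC algorithm [18] and the SEPC algorithm of Olson, Hunn and Lyons [17] locate such clusters by sampling a few points, called a discriminating set, and recording the coordinates in which they congregate. A cluster $C$ with congregating dimensions $D$ receives the score $|C|\beta^{-|D|}$.

The analysis of SEPC uses two properties of a cluster. It holds a fraction $\alpha$ of the data, and at most a fraction $\beta$ of it congregates in any further dimension. For fixed $\alpha$ and $\beta$, polynomially many trials find such a cluster. This also says something about the data: only polynomially many subspaces can carry one.

Olson et al. name arbitrarily oriented clusters as future work. An algorithm with the same guarantee can be efficient only if these clusters are also few. We therefore ask: *do density and balance keep the number of clusters small, or is that an effect of the axes?*

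We formalize the question at width zero, where a cluster determines its orientation. Let $P$ consist of $n$ points in $\mathbb R^d$, with repetition allowed, and let $0<\alpha,\beta<1$. A subset $C\subseteq P$ congregates in the directions orthogonal to its affine hull, so its score is

$$\mu(C)=|C|\,\beta^{-(d-\dim \operatorname{aff}C)}.$$

We call $C$ an *$(\alpha,\beta)$-cluster* if it is

1. *dense*: $|C|\ge\alpha n$, and
2. *balanced*: every flat that does not contain $C$ contains at most $\beta|C|$ of its points.

Balance holds whenever no subset of $C$ outscores $C$. We call $\operatorname{aff}C$ a *cluster flat*, and write $N(d,\alpha,\beta)$ for the largest number of cluster flats of any data set in $\mathbb R^d$.

For fixed $\alpha$ and $\beta$, the answer depends on which is larger.

| Parameters | $N(d,\alpha,\beta)$ | Theorems |
|---|---|---|
| $\alpha>\beta$ | at most $(1-\beta)/(\alpha-\beta)$ | 2 |
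| $\alpha=\beta$ | $\Omega(d)$ and $O(d^2)$; $\Theta(d^2)$ if $1/\alpha$ is an integer | 3, 4 |
| $\alpha<\beta$ | $2^{\Theta(d)}$ | 1, 5 |

The first row is essentially known. The other two are our main results. We also show that, for $d$ large in terms of $\beta$,

$$\left(\frac{\beta}{10^{4}\alpha}\right)^{d-1}\le N(d,\alpha,\beta)\le (d+1)\left(\frac{1}{\alpha(1-\beta)}\right)^{d}.$$

The example setting in [17], $\alpha=0.1$ and $\beta=0.25$, falls in the exponential regime. No algorithm that reports each oriented cluster with probability at least $1/2$ can run in polynomial time there. This conclusion needs no complexity assumption.

The quadratic bound depends on the geometry of real space. If the data set is all of $\mathbb F_q^d$, then each of its at least $q^d$ affine hyperplanes is a $(1/q,1/q)$-cluster.

Section 2 discusses earlier work. Section 3 gives the sampling algorithm and the upper bounds, and Sect. 4 constructs the data sets for the lower bounds. Section 5 concludes.

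## 2 Related work

The score and the use of discriminating sets are due to Procopiuc, Jones, Agarwal and Murali [18]. Olson et al. [17] extended the method to all $\beta<1$ and obtained $O(d^{\log\alpha/\log\beta})$ trials under an independence assumption. ORCLUS [1] searches heuristically for oriented clusters. RANSAC [9] fits flats to sampled points, and Algorithm 1 below is a variant of it.

The closest results come from list-decodable learning, where balance is called anti-concentration. Our $N(d,\alpha,\beta)$ is the worst-case size of a list that must contain the exact span of an unknown dense, balanced set of inliers. For noiseless regression, Karmalkar, Klivans and Kothari [15] show that $O(1/(\alpha-\beta))$ candidates suffice when $\alpha>\beta$. They prove a lower bound of $d$ on a grid, at $\alpha=\beta$. They also note that exponentially many hyperplanes can be dense when balance is not imposed. Bakshi and Kothari [2] and Raghavendra and Yau [19] treat subspace recovery under certifiable anti-concentration, and the latter give a list-size lower bound for data on a Boolean cube. We know of no earlier polynomial upper bound at $\alpha=\beta$, or exponential lower bound covering all $\alpha<\beta$.

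In incidence geometry, Elekes and Tóth [7] bound the number of rich hyperplanes under a condition like balance, with the dimension fixed. Singer and Sudan [20] study dense point–hyperplane incidences in growing dimension, without such a condition.

Our proofs build on two earlier ideas. The quadratic bound adapts Forster's lower bound for sign rank [10], which combines radial isotropy with a spectral estimate. Hardt and Moitra [12] connected radial isotropy with robust subspace recovery.

The exponential bound uses a real linear code with many light words whose supports barely overlap. Bhattiprolu, Guruswami, Lee and Ren [4] introduced this combination of properties for hardness reductions. Their code is the kernel of a dense random sign matrix. At length $M$, it is guaranteed to have $2^{M^c}$ light words for some $c>0$. Lemma 4 obtains $2^{\Omega(M)}$ by using a sparse matrix and working modulo a prime. Counting words with a common syndrome is a standard device, as in [6].

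## 3 Counting oriented clusters

### 3.1 Preliminaries

Let $\nu(X)$ be the fraction of $P$ that lies in $X$. In this section, $\mathbb E$ denotes the average over $x\in P$. For each cluster flat $F$, fix one cluster $C_F$ with affine hull $F$. Padding the points with zeros shows that $N(d,\alpha,\beta)$ is nondecreasing in $d$.

For comparison, suppose that only axis-parallel flats were allowed, both for clusters and in the balance condition. Then $s$ independent points of a cluster would agree in a given free coordinate with probability at most $\beta^{s-1}$. Take $s=1+\lceil\log(2d)/\log(1/\beta)\rceil$. By a union bound, $s$ random data points identify a given cluster flat with probability at least $\alpha^s/2$. There are thus $O(d^{\log\alpha/\log\beta})$ such flats. This is the argument of [17], with the union bound replacing independence.

We will use the existence of approximate radial isotropic position [3,13], which is also a consequence of [5, Theorem 1.5].

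**Fact 1** *Let $X$ be a nonempty finite multiset of nonzero vectors in $\mathbb R^r$. Suppose that every subspace $V$ contains at most $|X|\dim V/r$ of them. For each $\eta>0$, there is an invertible matrix $A$ with*

$$\frac1{|X|}\sum_{x\in X}\frac{(Ax)(Ax)^{\mathsf T}}{\|Ax\|^2}\succeq\frac{1-\eta}{r}I.$$

### 3.2 Number of trials

An oriented discriminating set must span its flat, so we grow it one point at a time.

**Algorithm 1** One trial

```
G ← ∅
while some point of P lies outside G do
    sample x uniformly from the points of P outside G
    G ← aff(G ∪ {x})
    report G
end while
```

**Theorem 1** *One trial reports any given cluster flat with probability at least $(\alpha(1-\beta))^d$. Consequently,*

$$N(d,\alpha,\beta)\le(d+1)(\alpha(1-\beta))^{-d}.$$

*Proof* If $\mathbb R^d$ is a cluster flat, every trial reports it. Consider any other cluster flat $F$. While $G\subsetneq F$, at least $(1-\beta)\alpha n$ points of $C_F$ lie outside $G$. The next sample is therefore in $F$ with probability at least $\alpha(1-\beta)$. After $\dim F+1\le d$ such steps, $G=F$. The bound on $N$ follows because a trial reports at most $d+1$ flats. □

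Thus $\lceil(\alpha(1-\beta))^{-d}\ln(1/\epsilon)\rceil$ trials find a given cluster flat with probability at least $1-\epsilon$.

### 3.3 Overlapping clusters

Balance limits the overlap between clusters. For a cluster flat $F$, define a function on $P$ by

$$h_F(x)=1-\frac{n}{|C_F|}\,\mathbf 1[x\in C_F].$$

Put $\kappa=(1-\alpha)/\alpha$.

**Lemma 1** *We have $\mathbb E h_F=0$ and $\mathbb E h_F^2\le\kappa$. For distinct cluster flats, $\mathbb E h_Fh_{F'}\le\beta/\alpha-1$.*

*Proof* The mean is zero by definition, and $\mathbb E h_F^2=n/|C_F|-1\le\kappa$. One of two distinct flats does not contain the other, say $F\not\subseteq F'$. Then $F'$ does not contain $C_F$, so $|C_F\cap C_{F'}|\le\beta|C_F|$. Hence

$$\mathbb E h_Fh_{F'}=\frac{n\,|C_F\cap C_{F'}|}{|C_F||C_{F'}|}-1\le\frac\beta\alpha-1. \qquad\square$$

The next statement is the Johnson bound [14] in this setting.

**Theorem 2** *If $\alpha>\beta$, then $N(d,\alpha,\beta)\le(1-\beta)/(\alpha-\beta)$.*

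*Proof* For a data set with $N$ cluster flats, Lemma 1 gives

$$0\le\mathbb E\Big(\sum_Fh_F\Big)^2\le N\kappa-N(N-1)\frac{\alpha-\beta}{\alpha}.$$

Rearranging proves the claim. □

### 3.4 The threshold case

Throughout this subsection, $\alpha=\beta$. The functions $h_F$ then have nonpositive inner products, so few of them can correlate with any one function. After a change of coordinates, we show that each must correlate with a quadratic function. The space of quadratic functions has dimension $O(d^2)$.

**Lemma 2** *Every function $g:P\to\mathbb R$ satisfies $\sum_F(\mathbb E h_Fg)^2\le2\kappa\,\mathbb E g^2$.*

*Proof* If the coefficients $a_F$ all have one sign, Lemma 1 gives $\mathbb E(\sum a_Fh_F)^2\le\kappa\sum a_F^2$. Splitting arbitrary coefficients by sign gives the same bound with $2\kappa$. Now take $a_F=\mathbb E h_Fg$. By the Cauchy–Schwarz inequality,

$$\sum a_F^2=\mathbb E\Big[g\sum a_Fh_F\Big]\le\Big(2\kappa\,\mathbb E g^2\sum a_F^2\Big)^{1/2}. \qquad\square$$

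Lift each point $x$ to $\hat x=(1,x)\in\mathbb R^{d+1}$, and let $\hat F$ be the linear span of the lifts of a flat $F$. For a linear subspace $U$, write $\nu(U)$ for the fraction of data points whose lifts lie in $U$.

The lifted data need not satisfy the hypothesis of Fact 1. We will divide them into layers that do.

**Lemma 3** *Let $U'\subsetneq U$ be subspaces of $\mathbb R^{d+1}$, with $r=\dim(U/U')$ and $m=\nu(U)-\nu(U')>0$. Suppose that*

$$\nu(V)-\nu(U')\le\frac mr\dim(V/U')\quad\text{whenever } U'\subseteq V\subseteq U.$$

*Then at most $2\kappa r^2/m$ cluster flats satisfy $U'\subseteq\hat F$ and $U\not\subseteq\hat F$.*

*Proof* For $\hat x\in U\setminus U'$, let $\bar x$ be its image in $U/U'\cong\mathbb R^r$. These images satisfy the hypothesis of Fact 1. Let $A$ be the resulting matrix. Set $u_x=A\bar x/\|A\bar x\|$ for these points, and $u_x=0$ for all others. Then

$$\mathbb E\,u_xu_x^{\mathsf T}\succeq(1-\eta)\frac mrI,\qquad \mathbb E\|u_x\|^4=m.$$

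For a flat $F$ as in the statement, $A\big((\hat F\cap U)/U'\big)$ is a proper subspace of $\mathbb R^r$. Choose a unit vector $c$ orthogonal to it. If $x\in C_F$, then $\langle u_x,c\rangle=0$. If $x\notin C_F$, then $h_F(x)=1$. The matrix $B_F=\mathbb E[h_F(x)u_xu_x^{\mathsf T}]$ therefore satisfies

$$c^{\mathsf T}B_Fc=\mathbb E\langle u_x,c\rangle^2\ge(1-\eta)\frac mr.$$

Its Frobenius norm is at least this large.

Apply Lemma 2 to each entry of $u_xu_x^{\mathsf T}$ and sum over the entries. The squared Frobenius norms of all the $B_F$ add up to at most $2\kappa\,\mathbb E\|u_x\|^4=2\kappa m$. The number of flats in the statement is thus at most $2\kappa r^2/((1-\eta)^2m)$. Let $\eta$ tend to zero. □

**Theorem 3** *For every $\alpha\in(0,1)$,*

$$N(d,\alpha,\alpha)\le\frac{4(d+1)^2}{\alpha}+\frac{2}{\alpha(1-\alpha)}+1.$$

*Proof* Start with $U_0=\{0\}$. While $\nu(U_{j-1})\le(1+\alpha)/2$, choose $U_j\supsetneq U_{j-1}$ to maximize $m_j/r_j$, where

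$$m_j=\nu(U_j)-\nu(U_{j-1}),\qquad r_j=\dim(U_j/U_{j-1}).$$

The ratio takes finitely many values, so a maximizer exists. Comparison with the whole space gives

$$\frac{m_j}{r_j}\ge\frac{1-\alpha}{2(d+1)}.$$

The process stops at a subspace $U_J$ with $\nu(U_J)>(1+\alpha)/2$.

By maximality, Lemma 3 applies to every pair $U_{j-1}\subsetneq U_j$. Each cluster flat with $U_J\not\subseteq\hat F$ is counted by one of these pairs. The number of such flats is at most

$$\sum_j\frac{2\kappa r_j^2}{m_j}\le\frac{4\kappa(d+1)}{1-\alpha}\sum_jr_j\le\frac{4(d+1)^2}{\alpha}.$$

At most one flat has $\hat F=U_J$. It remains to count those with $U_J\subsetneq\hat F$. For such an $F$, the flat $G=\{x:\hat x\in U_J\}$ does not contain $C_F$. With $g=\mathbf 1_G-1/2$, balance gives

$$\mathbb E h_Fg=\nu(G)-\frac{|C_F\cap G|}{|C_F|}>\frac{1-\alpha}{2}.$$

Since $\mathbb E g^2=1/4$, Lemma 2 allows at most $2\kappa/(1-\alpha)^2=2/(\alpha(1-\alpha))$ such flats. □

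## 4 Constructions

All clusters in this section are maximal, that is, of the form $P\cap F$. Such a set is an $(\alpha,\beta)$-cluster with affine hull $F$ provided that

$$\nu(F)\ge\alpha\quad\text{and}\quad\nu(G)\le\beta\,\nu(F)\ \text{ for every flat }G\subsetneq F. \tag{1}$$

The lower bounds therefore remain valid if only maximal clusters are counted.

### 4.1 Data at the threshold

**Theorem 4** *For every $\alpha\in(0,1)$, we have $N(d,\alpha,\alpha)\ge d-1/(1-\alpha)$. If $1/\alpha$ is an integer, then $N(d,\alpha,\alpha)\ge d^2$.*

*Proof* First let $\alpha=1/q$ and $P=\{1,\dots,q\}^d$. Consider the hyperplanes

$$x_u=b,\qquad x_u=x_v,\qquad x_u+x_v=q+1,$$

where $b\in\{1,\dots,q\}$ and $u\ne v$. There are $qd+d(d-1)\ge d^2$ of them. Each meets $P$ in an affine copy of $\{1,\dots,q\}^{d-1}$. A nontrivial linear equation holds on at most a fraction $1/q$ of such a grid, so (1) is satisfied.

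For general $\alpha$, we may assume $d-1/(1-\alpha)>1$. The sequence $\lceil\alpha t\rceil$ cannot increase at more than $1/(1-\alpha)$ consecutive steps. There is thus an integer $t\in[d-1/(1-\alpha),d]$ with $\lceil\alpha t\rceil=\lceil\alpha(t-1)\rceil$. Calling this value $m$, we have

$$\frac mt\ge\alpha>\frac{m-1}{t-1}.$$

Let $P$ consist of all vectors in $\{0,\dots,B\}^t$ with exactly $m$ zero coordinates. The hyperplane $x_u=0$ has density $m/t$. A proper subflat satisfies a further equation involving some $x_v$ with $v\ne u$. Given $x_u=0$, the coordinate $x_v$ is zero with probability $(m-1)/(t-1)$. When it is nonzero, it is uniform on $\{1,\dots,B\}$ given the other coordinates. The further equation therefore holds with conditional probability at most $(m-1)/(t-1)+1/B$. For large $B$, all $t$ coordinate hyperplanes satisfy (1). □

### 4.2 Subspaces with many sparse vectors

The *weight* of a vector is its number of nonzero coordinates. The *support* of a subspace is the union of the supports of its vectors.

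**Lemma 4** *For every $\epsilon\in(0,1/2]$, there is an integer $Q$ such that the following holds for all sufficiently large $W$. Some linear subspace $\mathcal E\subseteq\mathbb R^{QW}$ has these properties:*

1. *For $r=1,2$, every $r$-dimensional subspace of $\mathcal E$ has support of size at least $r(1-\epsilon)W$.*
2. *$\mathcal E$ contains at least $2^W$ vectors of weight $W$ with entries in $\{0,1\}$.*

*Proof* Let $a=\lceil5/\epsilon\rceil$. Choose a prime $p$ so large that $p\ge8(9\lambda)^a$, where $\lambda=16\ln p$. Put

$$Q=p^{a+1},\qquad M=QW,\qquad h=aW,$$

and assume $W\ge\lambda$. Let $R$ be an $h\times M$ integer matrix with independent entries. Each entry is *active* with probability $\lambda/W$. An active entry is uniform on $\{0,\dots,p-1\}$, and an inactive entry is zero. Independently, let $S$ be a uniformly random set of $W$ columns.

*Step 1: large dependencies.* Call a subspace of $\mathbb F_p^M$ *wide* if all its nonzero vectors have weight greater than $W/4$. Let $V$ be wide, of dimension $r\in\{1,2\}$, and consider one row of $R$.

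The space $V$ contains at most $p+1$ lines. Each vanishes on all active positions of the row with probability at most $e^{-\lambda/4}=p^{-4}$. If none does, the row annihilates $V$ modulo $p$ with probability $p^{-r}$. The row thus annihilates $V$ with probability at most $2p^{-r}$.

Fix $S$ and put $y=r(1-\epsilon)$. The number of $r$-dimensional subspaces with at most $yW$ support coordinates outside $S$ is at most

$$\binom{M}{\lfloor yW\rfloor}p^{3rW}\le(eQ/y)^{yW}p^{3rW}\le(eQ^yp^{3r})^W.$$

Here we used $(e/y)^y\le e$. The probability that $R$ annihilates a wide one is at most

$$\big(eQ^yp^{3r}(2p^{-r})^a\big)^W=\big(e\,2^ap^{\,r(4-\epsilon(a+1))}\big)^W\le(e\,2^a/p)^W\le2^{-W}.$$

So, except with probability $2\cdot2^{-W}$, the following holds.

(∗) For $r=1,2$, every wide $r$-dimensional subspace of the kernel of $R$ modulo $p$ has more than $r(1-\epsilon)W$ support coordinates outside $S$.

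*Step 2: small dependencies.* By a rule depending only on $R$, choose a maximal family of nonzero kernel vectors modulo $p$ that have disjoint supports and weights at most $W/4$. Let $Z$ be the union of their supports. If $|Z|>W/4$, some partial sum of these vectors has weight in $(W/4,W/2]$, contrary to (∗). Hence (∗) implies $|Z|\le W/4$.

Form $R'$ by appending to $R$ the unit row $e_j$ for each $j\in Z$. By maximality of the family, the kernel of $R'$ modulo $p$ is wide. Under (∗), the columns of $R'$ in $S\cup T$ therefore have nullity less than $r$ modulo $p$ whenever $|T|\le r(1-\epsilon)W$. Real rank is at least rank modulo $p$. Writing $K$ for the real kernel of $R'$, we obtain:

(∗∗) For $r=1,2$, every $r$-dimensional subspace of $K$ has more than $r(1-\epsilon)W$ support coordinates outside $S$.

*Step 3: the subspace.* Assume (∗), and set $\mathcal E=K+\mathbb R\mathbf 1_S$. By (∗∗), $\mathbf 1_S\notin K$. Projection onto $K$ along $\mathbf 1_S$ preserves every coordinate outside $S$.

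If a subspace $V\subseteq\mathcal E$ does not contain $\mathbf 1_S$, the projection is injective on $V$, and (∗∗) gives property 1. The line through $\mathbf 1_S$ has support of size $W$. A plane containing $\mathbf 1_S$ also contains a nonzero vector of $K$, so its support has size greater than $W+(1-\epsilon)W$. This proves property 1.

*Step 4: counting.* Group the $W$-sets $S'$ into classes according to the integer vector $R'\mathbf 1_{S'}$. Every $S'$ in the class of $S$ satisfies $\mathbf 1_{S'}\in\mathcal E$. It suffices to show that this class has at least $2^W$ members.

The expectation of $\|R\mathbf 1_S\|_1$ is at most $h\lambda p/2$. Call a class *light* if its members satisfy $\|R\mathbf 1_{S'}\|_1\le2h\lambda p$. By Markov's inequality, the class of $S$ is light with probability at least $3/4$.

Fix any $R$ with $|Z|\le W/4$. The entries of $R\mathbf 1_{S'}$ are nonnegative integers, so the number of light classes is at most

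$$2^{|Z|}\binom{h+\lfloor2h\lambda p\rfloor}{h}\le2^W(9\lambda p)^{aW}.$$

There are $\binom MW\ge Q^W$ choices for $S$. The probability that $S$ belongs to a light class with fewer than $2^W$ members is at most

$$\frac{4^W(9\lambda p)^{aW}}{Q^W}=\left(\frac{4(9\lambda)^a}{p}\right)^W\le2^{-W}.$$

The total probability of failure is at most $1/4+3\cdot2^{-W}<1$. □

### 4.3 Data below the threshold

We now turn each sparse vector into a cluster. A random point will lie on the corresponding flat when it avoids the support of the vector. Avoiding a support of size $W$ will have probability $\gamma$, and avoiding the support of a plane will have probability at most about $\gamma^2$. There is room for $\gamma$ between $\alpha$ and $\beta$ exactly when $\alpha<\beta$.

**Theorem 5** *Fix $0<\alpha<\beta<1$ and $\eta\in(0,1)$. For all sufficiently large $d$, some data set of $n=O(d)$ points in $\mathbb R^d$ has $2^{\Omega(d)}$ maximal $(\alpha,\beta)$-clusters with distinct flats. Each scores at least $1-\eta$ times as much as any subset with at least $\alpha n$ points. The implied constants depend on $\alpha$, $\beta$ and $\eta$.*

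*Proof* Choose $\gamma$ with $\alpha<\gamma<\min\{\beta,\sqrt\alpha\}$. By continuity, there are $\epsilon\in(0,1/2]$ and $\tau>0$ such that

$$\begin{aligned}
\gamma-\tau&\ge\alpha,\\
\gamma^{2-2\epsilon}+2\tau&<\min\{\alpha,\ \beta(\gamma-\tau)\},\\
\gamma-\tau&\ge(1-\eta)(\gamma^{1-\epsilon}+2\tau).
\end{aligned}\tag{2}$$

Choose an integer $k\ge1$ with $\alpha\beta^{-k}\ge1$, and put $B=\lceil1/\tau\rceil$. Take $Q$ and $\mathcal E$ from Lemma 4, with $W=\lfloor d/(kQ)\rfloor$.

The data points will be linear maps $X:\mathcal E\to\mathbb R^k$. These form a space of dimension at most $kQW\le d$. We work in that space, since padding with zeros multiplies all scores by the same factor. Define a random point by

$$X(z)=\sum_jz_j\xi_j,$$

where the vectors $\xi_j$ are independent. Each is zero with probability $\gamma^{1/W}$ and is otherwise uniform on $\{1,\dots,B\}^k$.

Every linear functional on the data space has the form $f(X)=\sum_{i=1}^kX(f^i)_i$ for unique components $f^1,\dots,f^k\in\mathcal E$. For a flat $G$, let $\mathcal E_G$ be the span of all components of all functionals that are constant on $G$. Then

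$$\operatorname{codim}G\le k\dim\mathcal E_G.$$

Condition on the set of indices $j$ with $\xi_j\ne0$. If it meets the support of $\mathcal E_G$, some functional constant on $G$ depends nontrivially on an entry that is uniform on $\{1,\dots,B\}$. That functional takes its required value with probability at most $1/B$. Therefore

$$\Pr[X\in G]\le\gamma^{|\operatorname{supp}\mathcal E_G|/W}+\tau.$$

By property 1, this is at most $\gamma^{1-\epsilon}+\tau$ for every flat of positive codimension. It is at most $\gamma^{2-2\epsilon}+\tau$ when the codimension exceeds $k$.

For each of the vectors $z$ in property 2, let $F_z=\{X:X(z)=0\}$. These flats are distinct and have codimension $k$. Since $z$ is nonnegative, $X(z)=0$ exactly when $\xi_j=0$ throughout its support. Thus $\Pr[X\in F_z]=\gamma$.

A set shattered by flats is affinely independent, so flats have VC dimension at most $d+1$. For a class of VC dimension $v$, an independent sample of size $O(v/\tau^2)$ estimates all probabilities within $\tau$, with positive probability [16]. Let $P$ be such a sample. Then

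$$\begin{aligned}
\nu(F_z)&\ge\gamma-\tau,\\
\nu(G)&\le\gamma^{1-\epsilon}+2\tau&&\text{if }\operatorname{codim}G\ge1,\\
\nu(G)&\le\gamma^{2-2\epsilon}+2\tau&&\text{if }\operatorname{codim}G>k.
\end{aligned}$$

By (2), every $F_z$ satisfies (1). This gives $2^W=2^{\Omega(d)}$ clusters, each with score at least $(\gamma-\tau)n\beta^{-k}$.

Finally, consider any subset with at least $\alpha n$ points. By (2), its affine hull has codimension at most $k$. If the codimension is zero, its score is at most $n\le\alpha n\beta^{-k}$. Otherwise its score is at most $(\gamma^{1-\epsilon}+2\tau)n\beta^{-k}$. The first and last inequalities in (2) complete the proof. □

These clusters are not near copies of one another. Their flats have equal dimension, so any two share at most a fraction $\beta$ of the smaller cluster. A redundancy rule that requires a larger overlap, such as that of [17] with $\gamma_c>\beta$, removes none of them.

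### 4.4 Rate of growth

A different construction gives the order of the base as $\alpha$ decreases.

**Theorem 6** *For every $\beta\in(0,1)$, there is a $d_0$ such that, for all $d\ge d_0$ and all $\alpha\in(0,1)$,*

$$N(d,\alpha,\beta)\ge\left(\frac{\beta}{10^4\alpha}\right)^{d-1}.$$

*Proof* Put

$$k=d-1,\qquad\sigma=\lceil15/\beta\rceil\le16/\beta,\qquad q=\lfloor1/(6\sigma\alpha)\rfloor.$$

If $q=0$, then $\beta/\alpha<96$ and the claim is trivial. Otherwise $q\ge\beta/(192\alpha)$.

Let $M$ be the multiple of six with $2k\le M<2k+6$. For large $M$, Gallager [11] gives a zero-one matrix with $M$ columns, $M/2$ rows and six ones per row, whose binary kernel has minimum weight at least $M/50$. Its real kernel has the same lower bound on weight, because columns that are independent modulo two are independent over $\mathbb R$.

Keep a real basis of the rows, and append unit rows until the rank is $r=M-k$. The kernel $\mathcal E$ now has dimension $k$, and $r\le2k$ for $k\ge6$. Each row takes at most $6q$ values on $\{1,\dots,q\}^M$. Some fiber of the matrix therefore contains at least

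$$q^M/(6q)^r\ge(q/36)^k$$

of these vectors. Subtracting one member of the fiber gives as many integer vectors $z\in\mathcal E$ with all $|z_j|<q$.

Assume that $d$ is large enough for $\sigma^2\le M$. Let the variables $\xi_j$ be independent, equal to $1$ and to $-1$ with probability $\sigma^2/(2M)$ each, and zero otherwise. Define the functional $X(z)=\sum_jz_j\xi_j$ on $\mathcal E$. Independently, let $Y$ be a uniform integer in $[-L,L]$, where $L=2q\sigma$. The pair $(X,Y)$ lies in a space of dimension $d$. Its distribution has finite support and rational probabilities, so it is the distribution $\nu$ of a data set.

For each of the integer vectors $z$, consider the hyperplane $F_z=\{Y=X(z)\}$. The integer $X(z)$ has mean zero and variance at most $q^2\sigma^2$. By Chebyshev's inequality,

$$\nu(F_z)\ge\frac{3}{4(2L+1)}\ge\frac1{6q\sigma}\ge\alpha.$$

A proper subflat $G$ of $F_z$ satisfies an equation $X(z')=b$ with $z'\in\mathcal E\setminus\{0\}$. Since $X$ determines $Y$ on $F_z$,

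$$\nu(G)\le\frac{\Pr[X(z')=b]}{2L+1}.$$

Let $s$ count the nonzero $\xi_j$ on the support of $z'$. Given their positions, the Erdős–Littlewood–Offord inequality [8] bounds the probability of any value of $X(z')$ by

$$\binom{s}{\lfloor s/2\rfloor}2^{-s}\le(s+1)^{-1/2}.$$

The variable $s$ is binomial with mean at least $\sigma^2/50$, so $\mathbb E[1/(s+1)]\le50/\sigma^2$. Jensen's inequality gives $\Pr[X(z')=b]\le\sqrt{50}/\sigma<\beta/2$. Hence $\nu(G)\le\beta\nu(F_z)$, and (1) holds.

The hyperplanes $F_z$ are distinct, and $q/36\ge\beta/(10^4\alpha)$. □

A procedure that reports every cluster flat with probability at least $1/2$ has expected output size at least $N(d,\alpha,\beta)/2$ on some input. For fixed $\beta$, the base in the trial count of Algorithm 1 is therefore optimal up to a constant factor. The hyperplanes in Theorem 6 are graphs of linear functions, so this bound also applies to listing exact regression fits with balanced inliers.

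### 4.5 Positive width

The lower bounds carry over to every width $w>0$. A data set has finitely many subsets. Each has positive extent along every unit vector parallel to its affine hull, and by compactness these extents have a positive lower bound. After rescaling, they all exceed $w$.

Consider a cluster with flat $F$ in the rescaled data. Any subset holding more than a fraction $\beta$ of it still spans $F$. That subset cannot fit in a slab of width $w$ whose normal is parallel to $F$, so the cluster is balanced at width $w$.

Moreover, suppose that a subset $C$ has extent at most $w$ in every direction of a subspace $D$. Then $D$ contains no nonzero vector parallel to $\operatorname{aff}C$, and $\dim D\le d-\dim\operatorname{aff}C$. No subset gains a higher score from the positive width, so Theorem 5 carries over in full.

The upper bounds are stated only at width zero. At positive width, the orientation of a cluster can be perturbed, and counting would require a rule for identifying nearby orientations.

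## 5 Conclusion

The polynomial guarantee of Monte Carlo subspace clustering depends on the axes. On flats of arbitrary orientation, the maximum number of dense, balanced clusters is bounded for $\alpha>\beta$, at most quadratic for $\alpha=\beta$, and exponential for $\alpha<\beta$. In the last case, the count remains exponential with a linear number of points and nearly optimal scores. These are worst-case asymptotic results, and the constant in the exponent of Theorem 5 is very small. The upper bounds for $\alpha\ge\beta$ limit the size of the output but do not give a polynomial-time algorithm.

Two questions about the count remain open. When $\alpha=\beta$ and $1/\alpha$ is not an integer, our bounds leave a gap between $d$ and $d^2$. We also do not know whether the base of the exponential tends to one as $\alpha$ approaches $\beta$ from below.
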